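# Optimal Linear Contracts for Delegated Data Collection at Every Sampling Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much utility a principal can secure when she delegates data collection for a learning task. Ananthakrishnan, Bates, Jordan and Haghtalab showed that a linear contract earns a $1-1/e$ fraction of the first-best utility when samples are cheap and the learning curve is an exact power law with known exponent. We remove the restriction on cost, replace the power law by a concavity condition, and determine the best possible fraction exactly. It is attained by a linear contract that uses one test sample and, when samples are expensive, a random slope. No randomized nonlinear contract with a finite test set does better. In particular, one fixed contract earns $1-1/e$ for all exponents at once, over a larger range of costs than was known. We also find the exact fraction when the power law is only an upper bound on the error.

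## 1 Introduction

A firm that pays a provider to collect data and train a model cannot see how much data was collected. It seldom knows the best achievable accuracy, the provider's costs, or how quickly accuracy improves with data. *What fraction of the value of the task can the firm guarantee for itself, and which contract achieves it?*

Ananthakrishnan et al. (2024), henceforth ABJH, gave a first answer. In their model, $n$ samples yield accuracy $1-\theta-d/n^p$. Their main theorem gives a linear contract that does not depend on $\theta$ and earns at least $1-1/e$ of the first-best utility. It has two restrictions.

- *Cheap samples.* The cost per sample must lie below a threshold. Above it, the agent declines their contract even when the task is worth doing.
- *A known power law.* The curve must have exactly this form, and the slope of the contract is computed from $p$. ABJH leave unknown curve shapes as a direction for future work.

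We lift both restrictions.

### 1.1 Our results

We measure cost by a number $\sigma\in(0,1)$. A task is *$\sigma$-affordable* if a $\sigma$ share of the model's value covers the agent's cost at some positive sample size. Every task of the ABJH model with positive first-best utility is $\sigma$-affordable for some $\sigma<1$. Their theorem covers $\sigma\le s_p:=(p+1)^{-(p+1)/p}$, which is less than $1/e$.

**The optimal guarantee at every cost.** We allow every curve $a(n)$ for which $n^{p+1}a'(n)$ is nonincreasing where $a>0$. For $p=0$, this says only that multiplying the dataset by a fixed factor helps no more as the dataset grows. Theorem 1 gives the optimal fraction $\rho_p(\sigma)$ for all $p\ge0$ and $\sigma<1$. The table compares the guarantees on curves with exponent $1/2$.

| $\sigma$ | 0.01 | 0.25 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| ABJH contract | 0.704 | 0.704 | 0 | 0 | 0 |
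| Theorem 1, exponent known | 0.795 | 0.704 | 0.566 | 0.300 | 0.178 |
| Theorem 1, exponent unknown | 0.694 | 0.632 | 0.552 | 0.299 | 0.178 |

**Stronger principals and weaker assumptions.** Theorem 2 considers a principal who observes the sample size and offers arbitrary menus. She cannot improve the guarantee at the ABJH threshold, and she gains only a factor $1+o(1)$ as $\sigma\to1$. Theorem 3 drops concavity and gives the optimal guarantee when the power law merely bounds the error.

### 1.2 Related work

The closest work is ABJH. Their analysis gives the fraction $1-s_p$, and they exhibit an instance on which no linear contract beats it. Saig et al. (2023, 2026) and Sreenivas and Larson (2026) study other models of delegating learning and AI tasks. Robustness and approximation properties of linear contracts appear in Hurwicz and Shapiro (1978), Carroll (2015), Dütting et al. (2019), Alon et al. (2022) and Zuo (2026).

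Bergemann et al. (2025) find the optimal fraction of first-best surplus in procurement with a known isoelastic utility and contractible quantity. They treat randomized mechanisms and also give bounds for variable elasticity. Their isoelastic utilities correspond to negative $p$, where every linear-cost seller accepts every positive share. Here the curve is unknown and the agent may decline. The proof of Theorem 2 adapts their power-law prior and uses the method of Baron and Myerson (1982).

Peng and Tang (2024) and Kambhampati et al. (2024) maximize worst-case *absolute* utility by drawing the share $s$ with density proportional to $1/(1-s)$. Their lottery is an ingredient of our contracts, and the hard curve in Theorem 3 comes from Peng and Tang. Logarithmic ratios are also familiar from prior-free pricing (Eren and Maglaras, 2010).

## 2 Model

An *instance* consists of a cost per sample $\alpha>0$ and a continuous nondecreasing curve $a:[0,\infty)\to[0,1]$. The agent privately chooses $n\ge0$ and delivers a model of accuracy $a(n)$.

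**Utilities.** A transfer $t$ gives the principal $a(n)-\beta t$ and the agent $t-\alpha n$, where $\beta>0$ is known. We set $\gamma=\alpha\beta$ and call $\beta t$ the *payment*. Thus the agent maximizes expected payment minus $\gamma n$. He breaks ties in the principal's favor. The *first-best utility* is
$$U^*=\max_{n\ge 0}\,\big(a(n)-\gamma n\big).$$

**Contracts.** With $m$ test samples, the number classified correctly is $\mathrm{Binomial}(m,a(n))$. A contract maps this number to a nonnegative payment. A *randomized* contract is drawn from a distribution and announced before the agent acts. It *guarantees* $R$ on a class of instances if the principal's expected utility is at least $RU^*$ on each of them.

**Linear contracts.** The contract with *share* $s\in[0,1]$ pays $s$ times the test accuracy, so its monetary slope is $s/\beta$. It needs only an unbiased estimate of accuracy, and one test sample provides that. Let
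$$V(s)=\max_{n\ge0}\,\big(sa(n)-\gamma n\big),$$
let $n_s$ be the largest maximizer, and put $a_s=a(n_s)$. The principal earns $(1-s)a_s$, and $U^*=V(1)$.

**Notation.** Write $L(s)=\ln\frac1{1-s}$. For $p>0$, put
$$q=\frac p{p+1},\qquad \ell(z)=\frac{1-z^{-p}}p,\qquad h(y)=\frac{1-y^q}q,\qquad G(y)=1+(1-q)h(y).$$
For $p=0$ we take limits: $q=0$, $\ell(z)=\ln z$, $h(y)=\ln(1/y)$ and $s_0=1/e$.

The function $h$ is decreasing and convex, with $h(1)=0$ and $h(y)\ge1-y$. Also $h(s_p)=1$ and $G(y/s_p)=h(y)$. Differentiation shows that, for $y>0$,
$$\max_{z>0}\,\big(1+\ell(z)-yz\big)=h(y).\tag{1}$$
The unique maximizer is $z=y^{-1/(p+1)}$, and there $1+\ell(z)=G(y)$.

**Definition 1 (Regular and affordable instances).** A curve is *$p$-regular* if $a(0)=0$ and $a(n)$ is a concave function of $\ell(n)$ on $\{n:a(n)>0\}$. An instance is *$\sigma$-affordable* if $\gamma n\le\sigma a(n)$ for some $n>0$. We write $\mathcal I(p,\sigma)$ for the instances with both properties.

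If $p'\le p$, then $\ell$ with parameter $p$ is a concave increasing function of $\ell$ with parameter $p'$. Hence $\mathcal I(p,\sigma)\subseteq\mathcal I(p',\sigma)$, and the principal needs only a lower bound on the exponent.

**Remark 1 (Mixed rates).** The curves $(1-\theta-\sum_i d_in^{-p_i})_+$ and $(1-\theta-\max_i d_in^{-p_i})_+$, with $d_i,p_i>0$, are $p$-regular whenever $p\le\min_i p_i$.

**Remark 2 (Power laws).** The ABJH curve is $a(n)=(1-\theta-dn^{-p})_+$, where truncation at zero models the option to decline. Put
$$\lambda=q(1-\theta),\qquad n_\circ=\Big(\frac{(p+1)d}{1-\theta}\Big)^{1/p},\qquad x=\frac{\alpha\beta d^{1/p}}p\Big(\frac{p+1}{1-\theta}\Big)^{\frac{p+1}p}.\tag{2}$$
At $n=n_\circ z$, the accuracy is $\lambda(1+\ell(z))_+$ and $\gamma n=\lambda xz$. By (1), for $x<1$,
$$U^*=\lambda h(x),\qquad a_s=\begin{cases}\lambda G(x/s),&s\ge x,\\0,&s<x.\end{cases}\tag{3}$$
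The instance is $\sigma$-affordable exactly when $x\le\sigma$. The cost hypothesis of ABJH says that $x\le s_p$ when $\theta$ is replaced by its upper bound.

## 3 Optimality of Linear Contracts

We first show that the response to a single linear contract controls the first-best utility. We then use this to construct the optimal contract. Full proofs are in Appendix A.

**Proposition 1 (One response bounds the first best).** On every instance in $\mathcal I(p,\sigma)$, and for every $s\in[\sigma,1]$,
$$U^*\le h(s)\,a_s+\big(1-h(s)\big)\frac{V(s)}s.\tag{4}$$
If also $s\le s_p$, then
$$U^*\le\frac{h(\sigma)}{G(\sigma/s)}\,a_s.\tag{5}$$

*Proof sketch.* The agent's optimality fixes a tangent to the curve at $n_s$. By regularity, the curve lies below the power law with that tangent, whose first best is given by (1). ∎

At $s=s_p$, the second term of (4) vanishes, which explains the ABJH contract. At larger shares, the principal must also recover a term proportional to the agent's utility $V(s)$.

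The lottery of Peng and Tang (2024) and Kambhampati et al. (2024) does this. For $b\in(0,1)$, let $\Lambda_b$ draw a share from $[0,b]$ with density $1/((1-s)L(b))$. The function $V$ is convex and Lipschitz, has subgradient $a_s$ at $s$, and satisfies $V(0)=0$. On any instance, $\Lambda_b$ therefore earns
$$\frac1{L(b)}\int_0^b a_s\,ds=\frac{V(b)}{L(b)}.\tag{6}$$

**Theorem 1 (Main result).** For $p\ge0$ and $\sigma\in(0,1)$, define
$$\rho_p(\sigma)=\begin{cases}\displaystyle\max_{\sigma\le s\le s_p}\frac{(1-s)\,G(\sigma/s)}{h(\sigma)},&\sigma\le s_p,\\[3mm]\displaystyle\left[\frac{h(\sigma)}{1-\sigma}+\frac{1-h(\sigma)}\sigma\ln\frac1{1-\sigma}\right]^{-1},&\sigma>s_p.\end{cases}$$

(a) The following contract uses one test sample and guarantees $\rho_p(\sigma)$ on $\mathcal I(p,\sigma)$.

- If $\sigma\le s_p$, offer a share attaining the maximum above.
- If $\sigma>s_p$, offer share $\sigma$ with probability $\rho_p(\sigma)h(\sigma)/(1-\sigma)$, and otherwise draw the share from $\Lambda_\sigma$.

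(b) For every $m\ge1$, no randomized contract with $m$ test samples guarantees more than $\rho_p(\sigma)$, even on the power laws in $\mathcal I(p,\sigma)$. For $m=1$ and $p>0$, this holds even if the power law is known and only $\alpha$ is hidden.

For $\sigma\le s_p$, taking $s=s_p$ shows that $\rho_p(\sigma)\ge1-s_p\ge1-1/e$. So Theorem 1 contains the ABJH theorem. Moreover, $\rho_p(\sigma)\to1$ as $\sigma\to0$, because $G(\sigma/s)/h(\sigma)\to1$ for each fixed $s$.

For $\sigma>s_p$, convexity gives $h(\sigma)/(1-\sigma)\le1/(1-s_p)<2$, and we have $1-h(\sigma)\le\sigma$. Hence, at every cost,
$$\rho_p(\sigma)\ge\frac1{2+L(\sigma)}.\tag{7}$$
By contrast, no fixed share guarantees more than $1-\sigma$. By (3), a share $s<\sigma$ earns nothing when $x=\sigma$, while the fraction earned by a share $s\ge\sigma$ tends to $1-s$ as $x\to0$.

Taking $p=0$ and $\sigma=1/e$ gives a contract that depends only on $\beta$.

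**Corollary 1 (A universal contract).** The linear contract with slope $1/(e\beta)$ guarantees $1-1/e$ on $\mathcal I(0,1/e)$. This class includes every power law, of any exponent $p>0$, with
$$\alpha\le\frac p{e\beta d^{1/p}}\Big(\frac{1-\theta}{p+1}\Big)^{\frac{p+1}p}.$$

This cost threshold exceeds that of ABJH by the factor $(p+1)^{(p+1)/p}/e>1$. The principal can also do without any bound on cost.

**Corollary 2 (No cost bound).** For each $\varepsilon\in(0,1)$, one randomized linear contract, depending only on $\beta$ and $\varepsilon$, guarantees $(1-\varepsilon)(1-1/e)$ on $\mathcal I(0,1/e)$. For every $\sigma<1$, it also guarantees $\Omega\big(\varepsilon/(H\ln^2H)\big)$ on $\mathcal I(0,\sigma)$, where $H=2+L(\sigma)$.

## 4 Extensions

### 4.1 Menus and observable effort

Suppose the principal knows the power law and observes $n$, so that only $x\in(0,\sigma]$ is hidden. A *mechanism* is a menu of enforceable lotteries over sample sizes and payments, each with finite means. Payments may be negative. The agent chooses a best item or declines. Every contract induces such a menu, by listing the outcome distribution chosen at each $x$.

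**Theorem 2 (Limits of all mechanisms).** Fix a power law with exponent $p>0$. If a mechanism guarantees $R>0$ for all $x\in(0,\sigma]$, then for every $b\in(0,\sigma]$,
$$\frac1R\ge1+\frac{b\,h(b)}{1-b}+b\big(L(\sigma)-L(b)\big).\tag{8}$$
In particular, $R\le1-s_p$ when $\sigma=s_p$, and $1/R\ge L(\sigma)-\ln L(\sigma)$ when $L(\sigma)>1$.

Thus no amount of testing or screening improves the ABJH constant uniformly over their cost range. By (7), the contract of Theorem 1 is also asymptotically optimal among all mechanisms as $\sigma\to1$.

### 4.2 Rates that are only upper bounds

Learning theory usually bounds the error without describing its shape. For $p>0$, let $\mathcal B(p,\sigma)$ consist of the instances satisfying
$$1-\theta-dn^{-p}\le a(n)\le1-\theta\qquad(n>0)$$
for some $\theta\in[0,1)$ and $d>0$ such that the quantity $x$ in (2) is at most $\sigma$. The benchmark remains the first best of the *true* curve. Let
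$$\kappa=\max_{\sigma\le s<1}\frac{s-\sigma^qs^{1-q}}{L(s)}\in(0,1),$$
and let $b^*$ attain the maximum.

**Theorem 3 (Curves of arbitrary shape).** Put $R^*=1/(1+\ln(1/\kappa))$. Using $\Lambda_{b^*}$ with probability $R^*$ and $\Lambda_{1-\kappa}$ otherwise guarantees $R^*$ on $\mathcal B(p,\sigma)$. For every $m$, no randomized contract with $m$ test samples guarantees more.

For $p=1/2$ and $\sigma=s_p$, we have $R^*\approx0.341$. So a constant guarantee survives without any shape assumption, but $1-1/e$ does not.

## 5 Conclusions

Linear contracts with one test sample attain the optimal worst-case fraction of first best at every sampling cost, both for regular curves and for curves that only satisfy an error bound.

Two questions remain. For $m\ge2$, the matching bound in Theorem 1 uses tasks with $\theta$ near $1$, so a known bound on $\theta$ may help nonlinear contracts. Also, we determine the optimum over all mechanisms only at $\sigma=s_p$ and asymptotically. Theorem 2 limits the possible gain in both questions.

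## A Omitted proofs

### A.1 Proof of Proposition 1

Choose $\hat n>0$ with $\gamma\hat n\le\sigma a(\hat n)$. Under a share $s\ge\sigma$, this action gives the agent nonnegative utility, while $n=0$ gives zero. Hence $n_s>0$ and $sa_s\ge\gamma n_s>0$.

On the open interval $\{a>0\}$, write $a=\phi\circ\ell$ with $\phi$ concave. Since $\ell'(n)=n^{-p-1}$, optimality of $n_s$ gives
$$\phi'_+(\ell(n_s))\le\gamma n_s^{p+1}/s\le\phi'_-(\ell(n_s)).$$
So the middle quantity is a supergradient of $\phi$. Put $K=\gamma n_s/s$. Since $n_s^p(\ell(n)-\ell(n_s))=\ell(n/n_s)$, we obtain
$$a(n)\le a_s+K\,\ell(n/n_s)\qquad\text{whenever }a(n)>0.$$
For $t>0$ we have $\gamma n/t=K\,(s/t)(n/n_s)$. By (1),
$$a(n)-\gamma n/t\le a_s+K\big(h(s/t)-1\big)\qquad\text{whenever }a(n)>0.\tag{9}$$

Since $U^*\ge(1-\sigma)a(\hat n)>0$, the first-best action has positive accuracy. Applying (9) to it with $t=1$ gives
$$U^*\le a_s+K\big(h(s)-1\big).\tag{10}$$
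Substituting $K=a_s-V(s)/s$ proves (4).

Now let $s\le s_p$, so that $h(s)\ge1$. Applying (9) with $n=\hat n$ and $t=\sigma$ gives $K(1-h(s/\sigma))\le a_s$, where $h(s/\sigma)\le0$. By (10),
$$U^*\le a_s\,\frac{h(s)-h(s/\sigma)}{1-h(s/\sigma)}.$$
The numerator equals $(s/\sigma)^qh(\sigma)$ and the denominator equals $(s/\sigma)^qG(\sigma/s)$. This proves (5). ∎

### A.2 Proof of Theorem 1(a)

For $\sigma\le s_p$, the claim follows from (5), since share $s$ earns $(1-s)a_s$.

For $\sigma>s_p$, write $\rho=\rho_p(\sigma)$ and note that $0<h(\sigma)<1$. By the definition of $\rho$, the lottery $\Lambda_\sigma$ is used with probability $\rho(1-h(\sigma))L(\sigma)/\sigma>0$. By (6) and (4), the contract earns
$$\rho\,h(\sigma)\,a_\sigma+\rho\,\big(1-h(\sigma)\big)\frac{V(\sigma)}\sigma\ge\rho\,U^*.\qquad∎$$

### A.3 Proof of Theorem 1(b)

We first construct a distribution of costs that is hard for every share. We then reduce general contracts to linear ones.

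Let $u(s,x)=(1-s)G(x/s)$ for $s\ge x$, and $u(s,x)=0$ otherwise. By (3), share $s$ earns $\lambda u(s,x)$ on a power law.

**Lemma 1 (Hard costs).** Let $p>0$ and $\varepsilon>0$. There is a probability measure $\nu$ on $(0,\sigma]$ such that, for all $s\in[0,1]$,
$$\int u(s,x)\,d\nu(x)\le\big(\rho_p(\sigma)+\varepsilon\big)\int h\,d\nu.$$

*Proof.* **Case 1: $\sigma\le s_p$.** The map $s\mapsto G(x/s)$ has derivative $(1-q)x^qs^{-q-1}$, so it is increasing and concave. Hence $u(\cdot,x)$ is concave on $[x,1]$. For $x\le s_p$, its right derivative at $s_p$ is
$$D(x)=x^q\,\frac{1-s_p}{s_p}-h(x).$$

If $D(\sigma)\le0$, then $u(\cdot,\sigma)$ attains its maximum in $[\sigma,s_p]$. That maximum is $\rho_p(\sigma)h(\sigma)$, so the point mass at $\sigma$ works.

Otherwise, since $D(0^+)=-1/q$, there is $x^*\in(0,\sigma)$ with $D(x^*)=0$. This is the tight instance of ABJH. We have
$$\max_s u(s,x^*)=u(s_p,x^*)=(1-s_p)h(x^*)\le\rho_p(\sigma)h(x^*),$$
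so the point mass at $x^*$ works.

**Case 2: $\sigma>s_p$.** For real $j>0$ and $s\in(0,1]$, direct integration gives
$$\int_0^sG(x/s)\,jx^{j-1}dx=\frac{j+1}{j+q}\,s^j,\qquad\int_0^s h(x)\,jx^{j-1}dx=\frac{1+jh(s)}{j+q}\,s^j.\tag{11}$$
Let $\mu$ be the finite measure on $(0,\sigma]$ with an atom of mass $q$ at a point $\tau$, together with the density
$$\sum_{j=1}^\infty\frac{j+q}{j+1}\,jx^{j-1}.$$
Since $0\le G\le1/q$ on $(0,1]$, the first identity in (11) gives, for $0<s<1$,
$$\int u(s,x)\,d\mu(x)\le(1-s)\Big(1+\sum_{j\ge1}s^j\Big)=1.$$
The integral vanishes for $s\in\{0,1\}$. The second identity gives
$$\int h\,d\mu=1-\tau^q+\sum_{j\ge1}\frac{1+jh(\sigma)}{j+1}\sigma^j=-\tau^q+\sum_{j\ge0}\Big(h(\sigma)+\frac{1-h(\sigma)}{j+1}\Big)\sigma^j=\frac1{\rho_p(\sigma)}-\tau^q.$$
Take $\tau$ small and normalize $\mu$. ∎

**Lemma 2 (Reduction to linear contracts).** Let $p>0$. Suppose a randomized contract $W$ with $m$ test samples has nonnegative expected utility on every $\sigma$-affordable power law with exponent $p$. For each $A\in(0,1]$ there is a random share $S\in[0,1]$ such that, on every instance with $a\le A$, the contract $W$ earns at most
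$$\mathbb E[(1-S)a_S]+2^{m+2}m(m-1)A^2.$$
For $m=1$, no assumption on $W$ is needed.

*Proof.* Fix a realization $w$ and let $M=\max_kw(k)$. The expected payment at accuracy $y$ is
$$T(y)=\sum_{k=0}^m\binom mk w(k)\,y^k(1-y)^{m-k}.$$
For $m\ge2$, the value $T''(y)$ is $m(m-1)$ times an average of second differences of $w$. So for every $m$ we have $|T''|\le C:=2m(m-1)M$ on $[0,1]$.

Let $t=\max\{0,\max_{[0,A]}T'\}$ and $s=\min\{t,1\}$. Then
$$T(y)\ge ty-CA^2\qquad(0\le y\le A).$$
For $t=0$ this holds because $T\ge0$. For $t>0$ it follows from $T(0)\ge0$ and $T'\ge t-CA$ on $[0,A]$. So if $n$ is the agent's response to $w$, the principal earns at most $(1-t)a(n)+CA^2$.

We claim that $(1-t)a(n)\le(1-s)a_s$. This is clear if $t\ge1$. Otherwise $s=t$, and it suffices to show $a(n)\le a_s$. If $a(n)>a_s$, then $n>n_s$ and
$$s\big(a(n)-a_s\big)\ge T(a(n))-T(a_s)\ge\gamma(n-n_s).$$
The first inequality uses $T'\le s$ on $[0,A]$, and the second uses the optimality of $n$. Thus $n$ is also a best response to share $s$, contradicting the maximality of $n_s$.

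If $m=1$, then $C=0$ and we are done. Otherwise we bound $\mathbb E M$. Take a power law with $\theta=0$, and choose $\alpha$ so small that the instance is $\sigma$-affordable and accuracy $1/2$ is reached with $\gamma n\le1$. The expected payment is at least the agent's utility, which is at least $T(1/2)-1\ge2^{-m}M-1$. So the principal earns at most $2-2^{-m}M$. The assumption on $W$ gives $\mathbb EM\le2^{m+1}$, and the lemma follows by taking expectations. ∎

*Proof of Theorem 1(b).* Let $p>0$, and suppose $W$ guarantees $R>0$ on the $\sigma$-affordable power laws with exponent $p$. Fix $d$ and $\theta$, and put $A=1-\theta$, so that $\lambda=qA$. Varying $\alpha$ realizes every $x\in(0,\sigma]$. By Lemma 2 and (3),
$$R\,h(x)\le\mathbb E\,u(S,x)+2^{m+2}m(m-1)A/q\qquad(0<x\le\sigma).$$
Integrate against the measure $\nu$ of Lemma 1. Since $\int h\,d\nu\ge h(\sigma)$,
$$R\le\rho_p(\sigma)+\varepsilon+\frac{2^{m+2}m(m-1)A}{q\,h(\sigma)}.$$
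Let $A\to0$ and $\varepsilon\to0$. When $m=1$ the last term is zero, so $\theta$ can stay fixed.

For $p=0$, the inclusion $\mathcal I(p',\sigma)\subseteq\mathcal I(0,\sigma)$ gives $R\le\rho_{p'}(\sigma)$ for all $p'>0$. As $p'\to0$, the functions $h$ and $G$ converge locally uniformly on $(0,\infty)$, and $s_{p'}\to1/e$. The two formulas defining $\rho_p$ agree at $\sigma=s_p$. Hence $\rho_{p'}(\sigma)\to\rho_0(\sigma)$. ∎

### A.4 Proof of Corollary 2

Offer share $1/e$ with probability $1-\varepsilon$. For each $k\ge1$, with probability $\varepsilon/(k(k+1))$, use the contract of Theorem 1 for $p=0$ and $\sigma_k=1-e^{-2^k}$. Every component earns nonnegative utility, so Corollary 1 gives the first claim.

For the second claim, take $k=\lceil\log_2H\rceil$. Then $\sigma_k\ge\sigma$ and $2+2^k\le3H$. By (7), component $k$ contributes at least $\varepsilon U^*/(3Hk(k+1))$. ∎

### A.5 Proof of Theorem 2

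For the choice made by type $x$, let $n_\circ z(x)$ be the expected sample size. Let $\lambda y(x)$ be the expected accuracy, and let $\lambda v(x)\ge0$ be the expected payment minus $\gamma n_\circ z(x)$.

Type $x$ can imitate type $x'$, so
$$v(x)\ge v(x')+(x'-x)z(x').$$
Exchanging $x$ and $x'$ shows that $z$ is nonincreasing. Summing over ever finer partitions of $[x,\sigma]$ then gives $v(x)\ge Z(x):=\int_x^\sigma z$. The guarantee therefore implies
$$R\,h(x)\le y(x)-xz(x)-Z(x).\tag{12}$$
In particular, $0\le Z(x)\le y(x)\le1/q$.

Put $k=b/(1-b)$ and
$$F(x)=\begin{cases}(x/b)^k,&0<x\le b,\\(1-b)/(1-x),&b\le x\le\sigma.\end{cases}$$
For $x\ne b$ we have $x+F(x)/F'(x)=r(x)$, where $r(x)=\min\{x/b,1\}$. Since $h(r(x))\ge0$, identity (1) gives $(1+\ell(\zeta))_+\le h(r(x))+r(x)\zeta$ for all $\zeta\ge0$. Taking expectations yields $y(x)\le h(r(x))+r(x)z(x)$. Substitute this in (12) and multiply by $F'$. Almost everywhere,
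$$R\,hF'\le h(r)F'+Fz-F'Z=h(r)F'-(FZ)'.$$

Integrate over $[\tau,\sigma]$. The boundary term is $F(\tau)Z(\tau)$, which tends to $0$ as $\tau\to0$. Using $h(1)=0$ and (11), we get
$$R\int_0^\sigma h\,dF\le\int_0^bh(x/b)\,dF(x)=\frac1{k+q}.$$
On the other hand, (11) and $h(x)\ge1-x$ give
$$\int_0^\sigma h\,dF\ge\frac{1+kh(b)}{k+q}+(1-b)\big(L(\sigma)-L(b)\big).$$
Since $(k+q)(1-b)\ge b$, inequality (8) follows.

For $b=\sigma=s_p$, it reads $1/R\ge1/(1-s_p)$. If $L=L(\sigma)>1$, take $b=1-1/L$. Then $L(b)=\ln L<L$, so $b<\sigma$, and
$$1/R\ge1+(1-1/L)(L-\ln L)\ge L-\ln L.\qquad∎$$

### A.6 Proof of Theorem 3

Write $A=1-\theta$. By (1) and (2), for every $s>0$,
$$\max_{n>0}\big(s(A-dn^{-p})-\gamma n\big)=\lambda s\,h(x/s)=A\big(s-x^qs^{1-q}\big).\tag{13}$$

**The guarantee.** The lower bound on $a$, together with (13) and $x\le\sigma$, gives $V(b^*)\ge A\kappa L(b^*)$. The upper bound $a\le A$ gives $V(1-\kappa)\ge U^*-A\kappa$. Since $1-R^*=R^*L(1-\kappa)$, identity (6) shows that the contract earns
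$$R^*\frac{V(b^*)}{L(b^*)}+R^*\,V(1-\kappa)\ge R^*U^*.$$

**Optimality.** Fix $A$ and $\alpha$, and choose $d$ so that $x=\sigma$. Following Peng and Tang (2024), define $a(n)=Ay$ when
$$\gamma n=A\big(y-\kappa-\kappa\ln(y/\kappa)\big),\qquad y\in[\kappa,1],$$
and set $a(n)=A$ for larger $n$. This curve is continuous and nondecreasing. The agent's objective is strictly concave in $y$. Maximizing it gives
$$a_s=A\min\Big\{1,\frac\kappa{1-s}\Big\},\qquad V(s)=A\kappa L(s)\ \text{ for }s\le1-\kappa,\qquad U^*=\frac{A\kappa}{R^*}.$$

We check that the instance belongs to $\mathcal B(p,\sigma)$. The lower bound on $a$ is immediate where $a(n)=A$. Any other $n>0$ equals $n_s$ for some $s\in(0,1-\kappa)$. By the definition of $\kappa$ and by (13),
$$sa(n)-\gamma n=A\kappa L(s)\ge A\big(s-\sigma^qs^{1-q}\big)\ge s(A-dn^{-p})-\gamma n.$$
The first inequality also holds for $s<\sigma$, since its right side is then negative. Hence $a(n)\ge A-dn^{-p}$.

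On this instance, every share earns at most $A\kappa=R^*U^*$. The class $\mathcal B(p,\sigma)$ contains all $\sigma$-affordable power laws with exponent $p$, so Lemma 2 applies to any randomized contract that guarantees $R>0$. It gives
$$R\,\frac{A\kappa}{R^*}\le A\kappa+2^{m+2}m(m-1)A^2.$$
Dividing by $A$ and letting $A\to0$ proves $R\le R^*$. ∎
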